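# The Price of Recursive Memory: Random Overwrites Cost a Logarithm, and Only One Octave of Ages Can Be Compressed

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits does a memory need to answer approximately about facts that keep being overwritten? Guo and Guo bracket this rate between block coding and time sharing over keys, and ask whether a recursive memory can beat the second or must lose against the first. We show that both happen, and by how much. When $K$ binary keys are overwritten uniformly at random, an advantage $\varepsilon$ over guessing costs $\Theta(\varepsilon^2\log(1/\varepsilon))$ bits per key, against $\Theta(\varepsilon^2)$ for block coding and $\varepsilon$ for time sharing. The logarithm disappears if the memory is told when each key was written. For such indexed memories and any bounded lifetime law, one number governs the rate: the largest share $\kappa$ of live facts whose ages lie within a factor of two. The best saving over time sharing lies between $\Omega(\kappa)$ and $O(\kappa\log^3(2/\kappa))$ bits per key. The converse holds for every $K$ and, with scalar quantization as the baseline, for every finite source and distortion measure. Over all logs of length $hK$, the best guaranteed saving of an indexed memory is $(\log h)^{-1+o(1)}$.

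## 1 Introduction

An agent whose memory is smaller than the state of its world can keep some facts exactly and forget the rest. It can also keep a blurred description of all of them. For a single act of compression, rate–distortion theory favours the blur. A memory, however, is compressed again after every event, and it cannot consult what it has discarded.

Guo and Guo [1] formalize this as recursive filtering and determine the size of an exact memory. Below that size they give Shannon's converse and a scheme that tracks a fixed subset of the keys, which they call time sharing. They leave open whether any recursive memory beats time sharing, and whether recursion costs anything relative to block coding. The answer depends on how facts are superseded, and this paper finds that dependence.

**Random overwrites cost a logarithm.** Let each event overwrite a random key with a random bit. At low rates, counters shared by groups of keys beat time sharing by an unbounded factor and lose a logarithmic factor against block coding. No recursive memory avoids that loss (Section 2.2).

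**Only one octave of ages can be compressed.** A codeword shared by many facts fills with dead content as they are superseded, and recompressing the survivors loses accuracy. A fact can therefore benefit from joint coding during only a short stretch of its life, measured on a logarithmic scale. We prove this for arbitrary update rules, even when the time of every past write is known for free (Section 2.3).

**The saving fades with the logarithm of the horizon.** In a log of length $hK$ the ages can spread over $\log h$ octaves. This bounds the saving in terms of the number of steps per key, however many keys there are. An indexed scheme nearly attains the bound on every schedule (Section 2.4).

**Contributions.**

1. The order of the recursive rate–distortion function at low rates under uniform traffic (Theorem 5).
2. The saving of indexed memories under every bounded lifetime law, up to logarithmic factors (Theorem 7).
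3. Its worst-case dependence on the horizon, up to doubly logarithmic factors (Theorem 10).
4. An answer to both parts of the question of [1], for any number of source ranks (Corollary 11).

## 2 Theory: overwrites, ages and the rate of memory

We write $\log$ for the binary logarithm and measure information in bits.

### 2.1 Model

**Definition 1 (Overwrite process).** A *schedule* is a sequence $\sigma\in([K]\cup\{\varnothing\})^T$. The values $X_1,\dots,X_T$ are i.i.d. with law $p$ on a set $\mathcal X$ of size $n\ge2$, independent of $\sigma$. The event $O_s$ is null if $\sigma_s=\varnothing$. Otherwise $O_s=(\sigma_s,X_s)$ writes $X_s$ to key $\sigma_s$. A value is *live* until its key is written again, and $Z_i$ is the live value of key $i$ at query time.

Given a finite set $\mathcal Y$ and $d:\mathcal X\times\mathcal Y\to[0,1]$, answers $\hat Z_i\in\mathcal Y$ have *distortion* $K^{-1}\sum_i\mathbb E\,d(Z_i,\hat Z_i)$. The *uniform source* has uniform $p$ and Hamming distortion.

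**Definition 2 (Recursive and indexed memories).** A *recursive memory* of size $R$ has at most $2^R$ states. Its state $M_s$ is a function of $(s,M_{s-1},O_s,\omega)$, and its answers at time $s$ are functions of $(s,M_s,\omega)$. The random seed $\omega$ is independent of the log and is not charged. In an *indexed memory*, updates and answers may also use $\sigma_1,\dots,\sigma_s$ at no charge.

The memories of [1] are recursive memories, and every recursive memory is an indexed one. Computation is unrestricted.

**Definition 3 (Scalar rate).** The *scalar rate* $r_0(D)$ is the least average of $H(q(X))$ over mixtures of maps $q:\mathcal X\to\mathcal Y$ with average distortion at most $D$, where $X\sim p$. For a law $v$ on $\mathcal X$ and $\lambda\ge0$, put
$$\mathcal L_\lambda(v)=\min_q\big[H(q(X))+\lambda\,\mathbb E\,d(X,q(X))\big],\qquad X\sim v.$$

This is the function of Neuhoff and Gilbert [2]. By linear programming duality, $r_0(D)=\max_\lambda[\mathcal L_\lambda(p)-\lambda D]$, where $\lambda$ runs over a finite set independent of $D$. Every channel is a mixture of maps and entropy is concave. So any $Y$ jointly distributed with $X\sim v$ satisfies
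$$H(Y)+\lambda\,\mathbb E\,d(X,Y)\ge\mathcal L_\lambda(v).\tag{1}$$

For the uniform source, $r_0(D)=(1-\frac{n}{n-1}D)\log n$ on $[0,1-1/n]$, which is time sharing. Indeed, a map with $j$ cells has distortion at least $1-j/n$. Its entropy is at least $\log n-\frac{n-j+1}{n}\log(n-j+1)$, which is concave in $j$ and hence at least $\frac{j-1}{n-1}\log n$.

**Proposition 4 (Baseline).** *A recursive memory of size $Kr_0(D)+o(K)$ has distortion at most $D+o(1)$ on every schedule that writes all keys.*

*Proof.* Assign maps $q_i$ to the keys in the proportions of an optimal mixture, and give symbol $y$ at key $i$ the cost $-\log\mathbb P(q_i(X)=y)$. At most $2^R$ vectors have total cost at most $R=Kr_0(D)+K^{2/3}$. Start with the cheapest symbols. On a write of $x$ to $i$, store $q_i(x)$ if the budget allows and the cheapest symbol otherwise. A write is refused only if the quantized live values, with unwritten keys at their cheapest, cost more than $R$. By Chebyshev's inequality this has probability $O(K^{-1/3})$ for each write. ∎

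### 2.2 Uniform traffic

In *uniform traffic* the keys $\sigma_s$ are i.i.d. uniform on $[K]$, the values are fair signs, and the query comes at time $T$. Put $Z_i=0$ for a key that was never written. Answers $\hat Z_i\in\{\pm1\}$ have *advantage* $K^{-1}\sum_i\mathbb E[Z_i\hat Z_i]$. Advantage $\varepsilon$ corresponds to error $(1-\varepsilon)/2$.

**Theorem 5 (Recursion costs a logarithm).** *Let $0<\varepsilon\le2^{-20}$ and $T\ge K\ge\varepsilon^{-2}$. The least size of a recursive memory with advantage at least $\varepsilon$ on uniform traffic is*
$$\Theta\big(K\varepsilon^2\log(1/\varepsilon)\big),$$
*with absolute constants. An indexed memory needs only $O(K\varepsilon^2+\log(1/\varepsilon))$ bits.*

*Proof. Upper bounds.* A sum $\Sigma$ of $N$ fair signs has $\mathbb E|\Sigma|\ge\sqrt{N/3}$, by Hölder's inequality and $\mathbb E\Sigma^4\le3N^2$. By symmetry, each summand has correlation at least $1/\sqrt{3N}$ with the sign of $\Sigma$, where the sign of zero is $+1$.

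Let $b=\lfloor1/(48\varepsilon^2)\rfloor$ and split the keys into buckets of $b$ to $2b$ keys. Each bucket counts and sums the first $4b$ values it receives in the last $K$ steps, and answers with the sign of the sum. This takes $O((K/b)\log b)$ bits.

In expectation at least $0.63K$ keys are written in these steps. The number of writes to a bucket has mean and variance at most $2b$, so at most $\sqrt{2b}$ of them are ignored in expectation. Hence on average at least $K/2$ live values are counted. The other keys contribute zero, so the advantage is at least $1/(2\sqrt{12b})\ge\varepsilon$.

An indexed memory instead cuts the last $K$ steps into $\lceil K/b\rceil$ runs of length at most $b$ and stores the sign of each run's sum. The index tells it which run holds the live value of a key.

*Lower bound.* Fix the best seed. We show that each time scale takes its own share of the memory.

*Step 1: predictions.* Let $G_v(i)\in[-1,1]$ be the expected answer $\hat Z_i$ when the memory is run from $M_v$ on events conditioned to avoid key $i$. It is a function of $M_v$. Let $w_v=(1-1/K)^{\max\{T-v,0\}}$, the probability of avoiding $i$ after step $v$.

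Extend $M_v$ and $G_v$ as constants before time $0$ and after time $T$, and intersect all sets of steps with $[1,T]$. Sums over $v$ run from $1$ to $T+K$, so $\sum_vw_v\le2K$.

Fix a power of two $m$ with $\tau=m/K\in[\sqrt\varepsilon,1/10]$. Put $F_v=(v-2m,v-m]$ and $\Delta_v=G_v-G_{v-2m}\in[-2,2]^K$. Let $\chi_{s,v}$ indicate that key $\sigma_s$ is written again in $(s,v]$.

For any $v\ge s$, the contribution of step $s$ to $\sum_i\mathbb E[Z_i\hat Z_i]$ equals $w_v\mathbb E[X_sG_v(\sigma_s)(1-\chi_{s,v})]$. For $s\in F_v$ we may replace $G_v$ by $\Delta_v$, because $X_s$ is independent of $(\sigma,M_{v-2m})$. Each step lies in exactly $m$ sets $F_v$, so
$$K\varepsilon\le\frac1m\sum_vw_v\,\mathbb E\sum_{s\in F_v}X_s\Delta_v(\sigma_s)(1-\chi_{s,v}).\tag{2}$$

*Step 2: predictions move little.* Fix $i$ and let $g_v=\mathbb E\,G_v(i)^2$. Given $M_{v-2m}$ and that $i$ is not written in $(v-2m,v]$, the increment $\Delta_v(i)$ has mean zero. A write to $i$ in that interval has probability at most $2\tau$. Therefore
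$$\mathbb E\,\Delta_v(i)^2=g_v-g_{v-2m}-2\,\mathbb E[G_{v-2m}(i)\Delta_v(i)]\le g_v-g_{v-2m}+8\tau.$$
Since $w_v$ is nondecreasing, $\sum_vw_v(g_v-g_{v-2m})\le\sum_v(w_vg_v-w_{v-2m}g_{v-2m})\le2m$. Summing over keys gives
$$\sum_vw_v\,\mathbb E\|\Delta_v\|_2^2\le18mK.\tag{3}$$

*Step 3: correlation needs information.* We use the Donsker–Varadhan inequality in the form
$$\mathbb Ef(Y,W)\le I(Y;W)+\mathbb E\ln\mathbb E'e^{f(Y',W)},$$
where $\mathbb E'$ averages over an independent copy $Y'$ of $Y$. Measuring $I$ in bits only weakens it. We apply it twice with $W=M_v$, conditionally on $O_{\le v-2m}$. Under this conditioning $\Delta_v$ is a function of $W$.

First take $Y=O_{F_v}$, and write $\iota_m(v)=I(O_{F_v};M_v\mid O_{\le v-2m})$. Since $\cosh x\le1+x^2$ for $|x|\le1$, every $\theta\in(0,\frac12]$ gives
$$\mathbb E\sum_{s\in F_v}X_s\Delta_v(\sigma_s)\le\iota_m(v)/\theta+\tau\theta\,\mathbb E\|\Delta_v\|_2^2.\tag{4}$$

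Next take $Y=O_{(v-2m,v]}$ and $f=-\theta'\sum_{s\in F_v}X_s\Delta_v(\sigma_s)\chi_{s,v}$, with $\theta'\in(0,\frac12]$. Let $N_i$ count the writes to $i$ in $Y'$, and put $c_i=\theta'^2\Delta_v(i)^2/2\le1$. Averaging over the signs gives $\mathbb E'e^f\le\mathbb E'\prod_ie^{c_i(N_i-1)_+}$.

For multinomial counts, the expected product of nonnegative nondecreasing functions of distinct counts is at most the product of their expectations [3]. By convexity and $\tau\le1/10$,
$$\mathbb E'e^{c_i(N_i-1)_+}\le1+c_i\sum_{j\ge2}e^{j-1}\frac{(2\tau)^j}{j!}\le1+10c_i\tau^2.$$
The information term is at most $R$, so
$$-\mathbb E\sum_{s\in F_v}X_s\Delta_v(\sigma_s)\chi_{s,v}\le R/\theta'+5\tau^2\theta'\,\mathbb E\|\Delta_v\|_2^2.\tag{5}$$

*Step 4: adding the scales.* Choose $\theta=\varepsilon/(72\tau)$ and $\theta'=\varepsilon/(360\tau^2)$. Then (2) to (5) give
$$\frac{K\varepsilon^2}2\le\frac{72}K\sum_vw_v\,\iota_m(v)+720\,\tau R.$$
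For fixed $v$, the sets $F_v$ of different scales are disjoint, so the chain rule gives $\sum_m\iota_m(v)\le H(M_v)\le R$. The values of $\tau$ sum to at most $1/5$. The right-hand sides thus sum to at most $288R$. There are at least $\frac12\log(1/\varepsilon)-5\ge\frac14\log(1/\varepsilon)$ scales, and hence $R\ge K\varepsilon^2\log(1/\varepsilon)/2304$. ∎

The logarithm is the price of not knowing when each key was written. We now give that knowledge away and ask what cost remains.

### 2.3 Renewal traffic

**Definition 6 (Renewal traffic and octave share).** Take a lifetime law on the positive integers with largest value $A$ and survival function $S(a)=\mathbb P(\text{lifetime}\ge a)$. The log has $2A$ rounds of $K$ *slots*, one slot per key.

Each key has an independent *age*, a Markov chain that moves each round from $a$ to $a+1$ with probability $S(a+1)/S(a)$ and to $1$ otherwise. It starts in its stationary law $\nu(a)\propto S(a)$. A slot is a write if its key has age $1$ and is null otherwise. The query comes after a round $t$ drawn independently and uniformly from $\{A+1,\dots,2A\}$.

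The *octave share* is $\kappa=\max_{a\ge1}\nu([a,2a))$.

In this section $M_w$ denotes the state after round $w$. Every key has been written by query time.

**Theorem 7 (One octave).**

*(a) For every finite source and distortion measure there is a constant $C$ such that, for every lifetime law and every $K\ge1$, an indexed memory with distortion at most $D$ satisfies*
$$R\ \ge\ H(M_t\mid\omega,\sigma,t)\ \ge\ K\big(r_0(D)-C\kappa\log^3(2/\kappa)\big).$$

*(b) For the uniform source and $0<D<1-1/n$ there is $c=c(n,D)>0$ such that, for every lifetime law and all large $K$, some indexed memory has distortion at most $D$ and size at most $K(r_0(D)-c\kappa)$.*

For example, let $S(a)=a^{-\gamma}$ up to $A$, with $\gamma\ge0$. As $A\to\infty$ the saving stays bounded away from zero for each $\gamma\ne1$, and it vanishes at $\gamma=1$.

The converse compares two posteriors of one live value. The first is taken early in its life, before most of its neighbours in time have died. The second is taken at query time. For a law $v$ on $\mathcal X$, write $d(v,y)=\sum_xv(x)d(x,y)$ and $\rho(v)=\min_yd(v,y)$.

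**Lemma 8 (Reduction to one value).** *Let $\kappa$ be below a small absolute constant. Fix a deterministic indexed memory with distortion $D$, and put $r=H(M_t\mid\sigma,t)/K$. Let $Q$ map the laws on $\mathcal X$ to a set of $N$ points. There are a number $\beta=O(\kappa\log(1/\kappa))$ and finite-valued random variables $X\sim p$, $U$, $P$, $P'$, the last two being laws on $\mathcal X$, such that:*

*(i) $\mathbb E[P\mid U]$ is the law of $X$ given $U$, and $\mathbb E[P\mid P']=P'$.*

*(ii) $(1-\beta)\,\mathbb E\rho(P)\le D$ and $(1-\beta)\,I(Q(P);P'\mid U)\le r$.*

*(iii) $I(X;U)\le4\kappa^5\log N$.*

*(iv) $\mathbb E\psi(P)-\mathbb E\psi(P')=O(\kappa\log(1/\kappa))$, uniformly over convex $\psi$ with values in $[0,1]$.*

*Proof. Levels.* Put $b=\lceil5\log(1/\kappa)\rceil$, $B=2^b$ and $\theta=(b+1)\kappa$. Let $a_0=1$, and let $a_{j+1}$ be the least integer with $\nu([a_j,a_{j+1}))\ge\theta$, as long as one exists. Call $[a_j,a_{j+1})$ level $j$.

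Atoms of $\nu$ are at most $\kappa$, so each level has mass in $[\theta,2\theta]$. The ages beyond the last level have mass below $\theta$. Since $b$ octaves have mass below $\theta$, we have $a_{j+1}\ge Ba_j$. As $\nu$ is nonincreasing, for $j\ge2$,
$$\frac{\nu(a_j)}{\nu(a_{j-2})}\le\frac{2\theta/(a_j-a_{j-1})}{\theta/a_{j-1}}\le\frac4B.\tag{6}$$

Cut each level $j\ge3$, from its young end, into *blocks* of $a_{j-2}$ consecutive ages, discarding the remainder. An age is *good* if it lies in a block and is not among its first or last $a_{j-3}$ ages. Let $\beta$ be the mass of the other ages. It has three parts.

- The first three levels and the ages beyond the last level contribute at most $7\theta$.
- A remainder consists of the lightest ages of its level and holds at most a fraction $1/B$ of them. Remainders contribute at most $1/B$.
- The two margins of a block weigh at most $2/B$ times the $a_{j-2}$ ages preceding the block. For one level these preceding sets are disjoint and lie in levels $j-1$ and $j$. Margins contribute at most $4/B$.

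So $\beta\le8\theta\le\frac12$.

*Posteriors.* Fix the schedule. For an interval $F$ of rounds and a slot $e$ in it, let $P_e^F$ be the law of $X_e$ given $M_{\max F}$ and all values outside $F$. The values after $F$ are independent of everything before them. So $P_e^F$ is a function of $(X_{<F},M_{\max F})$, and it depends on the schedule only through round $\max F$.

If $F\subseteq F'$, the conditioning variables for $F'$ are functions of those for $F$. Hence
$$\mathbb E\big[P_e^F\mid P_e^{F'}\big]=P_e^{F'}.\tag{7}$$

Given $t$, each block of ages corresponds to an interval $F$ of write rounds. Let $F'=[\min F,t]$, and let $E_F$ be the set of slots in $F$ whose values are live at $t$ with good age. Put $V_e=Q(P_e^F)$ and $V_{<e}=(V_{e'})_{e'\in E_F,\,e'<e}$.

Draw $(\sigma,t)$ and a uniform key, conditioned on that key having good age. Let $e$ be the slot of its live value and $F$ its interval. Define
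$$X=X_e,\qquad P=P_e^F,\qquad P'=P_e^{F'},\qquad U=(\sigma,t,e,X_{<F},V_{<e}).$$
The values remain i.i.d. given $(\sigma,t,e)$. A function $f(\sigma,t,e)$ has mean
$$\frac1{(1-\beta)K}\,\mathbb E\sum_F\sum_{e\in E_F}f(\sigma,t,e),\tag{8}$$
where this expectation is unconditioned.

*(i).* Given $(\sigma,t,e)$, the variable $U$ is a function of $(X_{<F},M_{\max F})$. The tower property and (7) give both statements.

*(ii).* The answer for the sampled key is a function of the variables on which $P$ conditions. This gives the distortion bound. For fixed $(\sigma,t)$ the intervals $F$ are disjoint, and $V_{E_F}$ is a function of $(X_{<F},X_F)$. So
$$H(M_t)\ge\sum_FI(X_F;M_t\mid X_{<F})\ge\sum_F\sum_{e\in E_F}I(V_e;M_t\mid X_{<F},V_{<e}).$$
Since $P_e^{F'}$ is a function of $(X_{<F},M_t)$, data processing and (8) give the rate bound.

*(iii).* Fix $t$, an interval $F$ of level $j$, and the schedule through round $\max F$. This fixes the joint law of $X_{<F}$ and all $X_e,V_e$ with $e$ in $F$. Let $C_F$ be the slots of $F$ that are live after round $\max F$ and would have good age at $t$.

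These slots belong to distinct keys, so they survive into $E_F$ independently. Each has age at most $a_{j-2}$ and must reach age at least $a_j$. By (6), each survives with probability at most $4/B$.

For each outcome of $E_F$, put $\xi_e=I(X_e;V_{<e}\mid X_{<F})$ for $e\in C_F$. This number does not depend on whether $e$ itself survives. Independence of the values gives
$$\sum_{e\in C_F}\xi_e\le\sum_{e\in C_F}I(X_e;V_{E_F}\mid X_{<F})\le H(V_{E_F})\le|E_F|\log N.$$
Therefore $\mathbb E\sum_{e\in E_F}\xi_e\le(4/B)\,\mathbb E|E_F|\log N$. Now $I(X;U)$ is the mean (8) of $\xi_e$, and $B\ge\kappa^{-5}$.

*(iv).* Fix a slot $e$ in round $w$. Let $\Phi_e(F)$ be the expectation of $\psi(P_e^F)$ given that $e$ is a write with lifetime $A$. By (7) and Jensen's inequality, $\Phi_e$ does not increase when its interval grows.

For $w\le t<w+A$, the schedule through round $t$ has the same law under this conditioning as given that $e$ is live at $t$. The latter event has probability $\nu(t-w+1)$.

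Let $\Gamma_j$ be the rounds within distance $a_j$ of $w$. If the age $t-w+1$ is good and in level $j$, then $\Gamma_{j-3}\subseteq F\subseteq F'\subseteq\Gamma_{j+1}$. Summed over all $t$, the contribution of $e$ to $\psi(P_e^F)-\psi(P_e^{F'})$ is thus, in expectation, at most
$$\sum_{j\ge3}2\theta\,\big[\Phi_e(\Gamma_{j-3})-\Phi_e(\Gamma_{j+1})\big]\le8\theta.$$
There are $2AK$ slots and each $t$ has probability $1/A$. By (8), the difference in (iv) is at most $16\theta/(1-\beta)\le32\theta$. ∎

Lemma 8 bounds a mutual information, while (1) concerns an entropy. The next lemma converts one into the other. Its error is linear in the mean squared distance, which is what yields the first power of $\kappa$. The proof is in Appendix A.

**Lemma 9 (From information to entropy).** *Let $V,W$ be finite-valued random points of a pseudometric space, with $V$ taking at most $N$ values, and let $0<\delta\le\frac12$. There is a point $Y$, a function of $(V,W)$, with*
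$$H(Y)+\mathbb E\operatorname{dist}(V,Y)^2\le I(V;W)+\big(18+3600\log(N/\delta)\big)\,\mathbb E\operatorname{dist}(V,W)^2+2\delta.$$

*Proof of Theorem 7(a).* By enlarging $C$ we may assume that $\kappa$ is small. Fix the seed and one of the finitely many slopes $\lambda$. With $r$ and $D$ as in Lemma 8, it suffices to prove
$$r+\lambda D\ge\mathcal L_\lambda(p)-O(\kappa\log^3(1/\kappa)),\tag{9}$$
and then to average over seeds and maximize over $\lambda$. Constants may depend on $p$ and $d$.

*A distance that controls regret.* For $y,y'\in\mathcal Y$ put $u_{yy'}(v)=d(v,y)-d(v,y')$, and write $\bar u=\max\{u,\kappa\}$. Define
$$\operatorname{dist}(v,v')^2=2\lambda\sum_{y,y'}\Big(\sqrt{\bar u_{yy'}(v)}-\sqrt{\bar u_{yy'}(v')}\Big)^2.$$
Let $y(v)$ minimize $d(v,\cdot)$. For $y=y(v')$ and $y'=y(v)$ we have $\bar u_{yy'}(v')=\kappa$. The inequality $u\le2(\sqrt{\bar u}-\sqrt\kappa)^2+2\kappa$ then gives
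$$\lambda\,d(v,y(v'))\le\lambda\rho(v)+\operatorname{dist}(v,v')^2+2\lambda\kappa.\tag{10}$$

*The two posteriors are close.* The function $g(u)=\bar u\ln(\bar u/\kappa)-\bar u+\kappa$ is convex and differentiable on $[-1,1]$, with values in $[0,\ln(1/\kappa)]$. It satisfies
$$g(u)-g(u')-g'(u')(u-u')\ \ge\ \bar u\ln(\bar u/\bar u')-\bar u+\bar u'\ \ge\ \big(\sqrt{\bar u}-\sqrt{\bar u'}\big)^2.$$
The first step holds because $g'\ge0$, and $g'=0$ below $\kappa$. The second is $\ln x\ge1-1/x$ at $x=\sqrt{\bar u/\bar u'}$.

Let $Q$ round each law to a grid law within $\kappa^2$ in $\ell_1$, with $\log N=O(\log(1/\kappa))$. Take the variables of Lemma 8 and put $V=Q(P)$. Apply the last display to $u_{yy'}(P)$ and $u_{yy'}(P')$. The linear term has mean zero by (i), and (iv) bounds the rest. Since $\operatorname{dist}(V,P)^2=O(\kappa^2)$, we obtain
$$\mathbb E\operatorname{dist}(V,P')^2=O(\kappa\log^2(1/\kappa)).$$

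*Conclusion.* Given each value of $U$, apply Lemma 9 to $(V,P')$ with $\delta=\kappa$, obtaining $Y$. Draw a fresh symbol from the law $V$. Given $U$, its law is $\mathbb E[V\mid U]$. Apply (1) to this symbol and the answer $y(Y)$, use (10), and average over $U$:
$$\mathbb E\,\mathcal L_\lambda\big(\mathbb E[V\mid U]\big)\le I(V;P'\mid U)+\lambda\,\mathbb E\rho(V)+O(\kappa\log^3(1/\kappa)).$$
By (ii), the right side is at most $(r+\lambda D)/(1-\beta)+O(\kappa\log^3(1/\kappa))$.

By (i), (iii) and Pinsker's inequality, $\mathbb E\|\mathbb E[V\mid U]-p\|_1=O(\kappa^2)$. Entropy on a fixed alphabet is Hölder continuous with exponent $\frac12$, and hence so is $\mathcal L_\lambda$. The left side is therefore at least $\mathcal L_\lambda(p)-O(\kappa)$. Multiplying by $1-\beta$ proves (9). ∎

For achievability we use two observations about the uniform source.

*Plurality.* Store the most frequent symbol of a group of $\ell$ values, breaking ties by a fixed order of symbols. It equals each member with probability $1/n+\alpha_\ell$, where $\alpha_\ell=\Omega_n(\ell^{-1/2})$ by the central limit theorem. Fix $\ell\ge2$ with $\alpha_\ell\ge8/\ell$.

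*Surplus.* A scheme on $k$ keys has *surplus* $g$ if it stores at most $s$ symbols and answers $k/n+(1-1/n)s+g$ keys correctly in expectation. Time sharing has surplus zero. Given $0<D<1-1/n$, run the scheme on a small fixed fraction of the $K$ keys, and track just enough other keys exactly to reach distortion $D$. The total size is $Kr_0(D)-\Omega(g)+O(1)$.

*Proof of Theorem 7(b).* Let $a$ maximize $a\nu(a)$, so that $a\nu(a)\ge\kappa$, and put $a'=\lceil a/2\rceil$. Then $\nu(a')\le2\nu(a)$, and the band of ages $[a',a]$ has mass $\zeta\ge\kappa/2$.

Store each value exactly while its age is below $a'$. As values reach age $a'$ within a round, collect them into groups of $\ell$ and keep only their plurality symbols. Discard an incomplete last group, and drop a symbol once its group has passed age $a$. The index determines the whole layout.

By the law of large numbers, the storage on $k$ keys stays below $k\,\nu([1,a'))+2\zeta k/\ell+o(k)$ symbols throughout the log, with probability $1-o(1)$. On overflow the memory gives up. The surplus is at least $\zeta k(\alpha_\ell-2/\ell)-o(k)\ge3\kappa k/\ell-o(k)$. ∎

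### 2.4 Where the horizon enters

Let $R_{K,h}(D)$ be the least size of an indexed memory whose distortion at time $T=hK$ is at most $D$ on every schedule that writes all keys.

**Theorem 10 (Horizon law).** *For the uniform source and $0<D<1-1/n$ there are $c,C>0$ such that, for every integer $h\ge16$ and all large $K$,*
$$\frac c{\log h}\ \le\ r_0(D)-\frac{R_{K,h}(D)}K\ \le\ \frac{C(\log\log h)^3}{\log h}.$$
*The right inequality holds for every $K$ and for every finite source and distortion measure.*

*Proof.* Take $S(a)=1/a$ up to $A=\lfloor h/2\rfloor$, so that $\kappa=1/\sum_{a\le A}a^{-1}=\Theta(1/\log h)$. Stop the renewal schedule after round $t$ and pad it with null events to length $T$. The final answers are then functions of $M_t$, $t$, the seed and the schedule through round $t$. So Theorem 7(a) applies and gives the right inequality.

The left inequality needs a scheme that knows no lifetime law. It is given in Appendix B. ∎

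### 2.5 The access process

In the direct-only process of [1] without leases, an event carries a key, a binary decision and one of $L$ ranks. It replaces the key's record if its rank is at least the recorded one. Each key has $n=2L$ reduced states, and the source is a uniform vector of these states, realized by events.

We measure success by the probability $s$ that the estimate of a key's state is right, averaged over keys. The key error of [1] is defined through tests of length at most one. Those tests yield such an estimate, and an estimate answers them if the memory holds its latest event aside, at a cost of $O(\log K)$ bits.

Block coding needs $\mathrm{kl}(s\,\|\,1/n)$ bits per key, where $\mathrm{kl}$ is binary relative entropy.

**Corollary 11 (Both parts of the question).** *Fix $L\ge1$.*

*(a) Suppose each non-default key receives one event, in any order. For small $\varepsilon$ and large $K$, a deterministic recursive memory reaches $s=1/n+\varepsilon$ with $O(\varepsilon^2\log(1/\varepsilon))$ bits per key. Time sharing needs $\Theta(\varepsilon)$.*

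*(b) For each $s_0\in(1/n,1)$ there are $c>0$ and a realization of length $O(K)$ on which every recursive memory with $s\ge s_0$ needs $\mathrm{kl}(s_0\,\|\,1/n)+c$ bits per key.*

*Proof.* (a) For each bucket of $b$ keys, keep the histogram of their states in $O(\log b)$ bits and answer with the plurality. The success is $1/n+\Omega(b^{-1/2})$.

(b) Give each key an independent uniform rank, used by all its events. Write fair decisions along the stopped schedule of Theorem 10. The final state is uniform. Let $s_1\ge s$ be the probability that the estimated rank is right.

Given $(\omega,\sigma,t)$, split the entropy of $M_t$ into its information about the ranks and its entropy given the ranks. By data processing and convexity, the first part is at least $K\,\mathrm{kl}(s_1\,\|\,1/L)$.

For the second part, treat the ranks as part of the seed. A reader can output the estimated decision when the estimated rank is right and a fair coin otherwise, or do the opposite. Its advantage is $|2s-s_1|$. By Theorem 7(a),
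$$R/K\ge\mathrm{kl}(s_1\,\|\,1/L)+|2s-s_1|-o_h(1).$$

Now $|2x-1|\ge\mathrm{kl}(x\,\|\,\frac12)$, strictly for $\frac12<x<1$. Taking $x=s/s_1$ and using the chain rule, the two main terms are at least
$$\mathrm{KL}\Big((s,\ s_1-s,\ 1-s_1)\,\Big\|\,\big(\tfrac1n,\tfrac1n,1-\tfrac2n\big)\Big)\ \ge\ \mathrm{kl}(s\,\|\,1/n).$$
Equality in the last step forces $s_1-s=(1-s)/(n-1)$. For $1/n<s<1$ this gives $\frac12<x<1$, so one of the two steps is strict. The main terms therefore exceed $\mathrm{kl}(s_0\,\|\,1/n)$ on the whole compact set $s_0\le s\le s_1\le1$. Take $h$ large. ∎

## 3 Related work

**Rate–distortion views of agent memory.** The model and the question come from Guo and Guo [1]. Zou et al. [4] treat memory as compression under a decision loss. Colaco and Lahjouji [5] measure the accumulation of error under repeated compaction. Our converses hold for every update rule.

**Restricted lossy codes.** Neuhoff and Gilbert [2] show that $r_0$ is the optimal rate for a memoryless source when reproduction is causal. For linear encoders of Bernoulli sources, time sharing is optimal by work of Ancheta and of Wu [6]. Our memories may be nonlinear and may revise any answer. Update-efficient codes [7] limit how many stored bits change after an edit, but their encoder sees the whole source.

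**Streaming and dynamic space bounds.** Braverman, Garg and Woodruff [8] prove that a one-pass algorithm needs logarithmic memory to find the majority of random bits with high constant probability, and they extend this to many simultaneous instances. The idea of charging each time scale separately in Theorem 5 is theirs. Here no sums are prescribed, a key receives only about one write in the relevant window, and the memory has a small fraction of a bit per key. Our bucket counters follow the idea of CountSketch [9]. Gaps between describing and maintaining are also known for window counts [10], and for approximate membership and exact retrieval [11, 12, 13].

**Ideas used in the proofs.** Lemma 8(iii) is related to the pinning argument, in which revealing a few random coordinates removes dependence among the rest [14]. Lemma 9 uses the greedy selection of the Vitali covering lemma.

## 4 Discussion

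**What to build.** The distribution of the ages of live facts tells a designer whether joint compression can pay. If a constant share lies in one octave, an indexed memory gains by compressing that octave once. If the ages spread over many octaves, keeping a subset of the keys exactly is nearly optimal for uniform values. This limit applies equally to a text summary and to a learned recurrent state of finite precision.

**Domain of validity.** Values are independent, and distortion is an average over keys. Theorem 5 fixes the order of the rate but not its constant. Theorems 7 and 10 leave the stated logarithmic gaps. Their schemes use the free index and the uniform source, so for memories without an index only their converses apply, and the saving may vanish faster.

## Appendix A. Proof of Lemma 9

Put $\eta=1/60$ and $\gamma=1/16=(15\eta)^2$.

*Truncation.* Replace $W$ by $V$ on the event $\operatorname{dist}(V,W)>\eta$, whose probability is $z\le3600\,\mathbb E\operatorname{dist}(V,W)^2$. No distance increases. The mutual information grows by at most
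$$h_2(z)+z\log N\le z\log(N/\delta)+2\delta,$$
where $h_2$ is binary entropy. So we may assume $\operatorname{dist}(V,W)\le\eta$ and prove the bound $I(V;W)+18\,\mathbb E\operatorname{dist}(V,W)^2$.

Let $\mu$ be the law of $V$ and $\mu_w$ its law given $W=w$. Put $k(w)=\mathrm{KL}(\mu_w\|\mu)$ and $s(w)=\mathbb E[\operatorname{dist}(V,w)^2\mid W=w]$. Write $B(w,x)$ for closed balls. For any set $E\supseteq B(w,\eta)$,
$$k(w)=\log\frac1{\mu(E)}+\mathrm{KL}\big(\mu_w\,\|\,\mu(\cdot\mid E)\big).\tag{11}$$
Call a value $w$ of $W$ *tight* if $k(w)\le\log\frac1{\mu(B(w,7\eta))}+2\gamma$, and *loose* otherwise.

*Tight points cluster.* Let $w,w'$ be tight and within $6\eta$ of each other. The set $E=B(w,\eta)\cup B(w',\eta)$ lies in both balls of radius $7\eta$. By (11), both $\mu_w$ and $\mu_{w'}$ have relative entropy at most $2\gamma$ with respect to $\mu(\cdot\mid E)$. Pinsker's inequality puts each within total variation $1/4$ of that law. So they share mass at least $\frac12$, and the triangle inequality on the shared mass gives
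$$\operatorname{dist}(w,w')\le2\eta,\qquad\operatorname{dist}(w,w')^2\le4\big(s(w)+s(w')\big).\tag{12}$$
Being within $6\eta$ is thus an equivalence relation on tight points. In each class choose a *leader* that minimizes $s$.

*A codebook.* The candidates are the leaders and the loose points. Give a leader $c$ the set $S_c=B(c,3\eta)$ and a loose point $c$ the set $S_c=B(c,7\eta)$. The sets of distinct leaders are disjoint.

Put $l(c)=\log(1/\mu(S_c))$. The score of a leader is $l(c)$, and that of a loose point is $l(c)+\gamma$. Scan the candidates by increasing score, selecting each one whose set avoids all sets selected before. The selected points satisfy $\sum_c2^{-l(c)}\le1$.

Assign to each $w$ a selected point $c$ as follows.

1. Suppose $w$ is loose. Then $S_w$ meets the set of a selected $c$ of no larger score. So $l(c)\le l(w)+\gamma\le k(w)-\gamma$ and $\operatorname{dist}(w,c)\le14\eta$.
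2. Suppose $w$ is tight and its leader $c_0$ is not selected. Then $S_{c_0}$ meets the set of a selected loose $c$ of no larger score. Since $S_{c_0}\supseteq B(w,\eta)$, (11) gives $l(c)+\gamma\le l(c_0)\le k(w)$. Also $\operatorname{dist}(w,c)\le12\eta$.
3. Suppose $w$ is tight and its leader $c$ is selected. Then $l(c)\le k(w)$ by (11), and $\operatorname{dist}(w,c)^2\le8s(w)$ by (12).

In the first two cases $\operatorname{dist}(V,c)^2\le\gamma$. In the third, its conditional mean is at most $2s(w)+16s(w)$. In every case
$$l(c)+\mathbb E[\operatorname{dist}(V,c)^2\mid W=w]\le k(w)+18s(w).$$
Let $Y$ be the assigned point. Averaging, with $H(Y)\le\mathbb E\,l(Y)$ and $\mathbb E\,k(W)=I(V;W)$, proves the lemma. ∎

## Appendix B. A scheme for every schedule

We give a scheme on $k=\Theta(K)$ keys with surplus $\Omega(k/\log h)$, which proves the left inequality of Theorem 10. The difficulty is that space freed by forgetting is useful only if new writes refill it. The scheme accounts for this space with integer heights.

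Choose an integer $J=O(\log h)$ with $J\ge\ell$ and $2^J\ge4(T/k+1)$. Take $k$ divisible by $64J$, and put $m=k/(32J)$ and $Q=8J+1$.

*Bookkeeping.* Each key starts with an independent uniform dummy value from the seed and with *height* $J+1$. There are always $8J$ *pools* of $m$ values, initially distinct dummy values. A member *dies* when its key is written. A key is *pooled* if its live value belongs to a pool. On a write to key $i$, do the following.

1. If the write causes one of the first $m/2$ deaths since the last replacement, or since the start, raise the height of $i$ by two.
2. If the height of $i$ is below $J$, raise it to $J$. Remove the same total from keys above $J$, taking none below $J$. The new value now begins its life.
3. If the pools contain $k/8$ dead members, make a *replacement*. Dissolve a pool with at least $m/2$ dead members. Form a new pool from $m$ unpooled keys with a common height in $[1,8J]$, and lower their heights by one.

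All choices follow fixed rules, so the bookkeeping depends only on the past schedule.

*The rules can be followed.* At least $m/2$ deaths precede each replacement and follow the previous one. The total height therefore stays in $[(J+1)k,(J+1)k+m]$, which makes rule 2 possible. Pooled keys have height at most $8J-1$, so all heights lie in $[0,Q]$. A value begins at height at least $J$, and its height never rises while it is live.

For $0\le x\le J$, let $N_x$ count the values that are ever live and unpooled at height $x$. To be counted in $N_{x-1}$, a value must join a pool from height $x$ and outlive it. At most half the members of a pool do so. Hence $N_{x-1}\le N_x/2$ and $N_0\le(T+k)2^{-J}\le k/4$.

At most $k/4$ keys are pooled, and by Markov's inequality at most $k/4$ have height above $8J$. So at least $k/4$ unpooled keys have heights in $[1,8J]$, and $m$ of them share a height. This makes rule 3 possible.

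*Storage.* Each value receives an independent uniform label in $\{1,\dots,Q\}$ from the seed. It is stored exactly while it is live and its label is at most its height.

When a pool is formed from height $x$, its members with label $x$ lose their exact copies. Split them into groups of $\ell$, discard the remainder, and keep each group's plurality symbol until the pool is dissolved. The schedule and the seed determine the layout, so only symbols are stored.

By Hoeffding's inequality and a union bound over the $T=O(k)$ steps, with probability $1-o(1)$ the number of symbols never exceeds
$$\frac{(J+1)k+m}Q+\frac k{4\ell Q}+o(k).$$
On overflow the memory gives up, which costs $o(k)$ correct answers in expectation.

*Surplus.* At time $T$ all dummy values are dead. In expectation at least $(J+1)k/Q$ live values are stored exactly. At least $k/8$ live values belong to pools formed by rule 3, and in expectation at least $k/(8Q)-o(k)$ of them belong to a group. Each of these is answered correctly with probability $1/n+\alpha_\ell$. All remaining keys are guessed. The surplus is at least
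$$\frac kQ\Big(\frac{\alpha_\ell}8-\frac1{4\ell}-\frac1{32J}\Big)-o(k)\ \ge\ \frac k{2\ell Q}-o(k),$$
and $Q=O(\log h)$. ∎
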